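# OrbitPrint: Near-Optimal Length and Distortion for Descriptors Invariant to Any Closed Isometry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A descriptor for shape matching should be short, should ignore pose, and should reflect the distance between shapes. We show that, when pose is modeled by a group of isometries, shortness costs almost nothing. Let $G$ be any closed group of isometries of $\mathbb R^n$ whose orbit space has dimension $m\ge1$, and let $0<\varepsilon\le 1/2$. There is a $G$-invariant descriptor with $O(\varepsilon^{-4}m\log(n/\varepsilon))$ coordinates whose distortion is within a factor $1+\varepsilon$ of the best possible at any length, finite or infinite. At least $m$ coordinates are necessary. The guarantee covers all pairs of shapes, so it is unaffected by the growth of a database. We also show that the best distortion is determined, up to $1+\varepsilon$, by finite databases whose distances vary by a factor of at most $(n/\varepsilon)^{O(1/\varepsilon)}$. These are existence results, and we do not give an efficient algorithm.

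## 1. Introduction

Matching 3D shapes across poses is usually reduced to Euclidean search. Each scan is converted into a vector, and the vectors are compared. BodyPrint [20] does this for human bodies by fitting a deformable template, discarding the pose parameters and learning a projection of the rest. Its authors ask for a descriptor that is compact, invariant and discriminative, and that remains useful as new subjects arrive. Their evidence is experimental. It leaves open whether these requirements are compatible, or whether a short descriptor must discriminate much worse than a long one.

In this paper we answer this question for every pose model given by a closed group $G$ of isometries of $\mathbb R^n$. Examples are independent rotations of body parts, rigid motions, and relabelings of scan points. Two scans are at distance
$$d(x,y)=\min_{g\in G}|x-gy|,$$
and shapes form the metric space $X=\mathbb R^n/G$, of dimension $m$. Let $c_2(X)$ be the least distortion of an embedding of $X$ into Hilbert space. Theorem 1 gives an invariant map $f:\mathbb R^n\to\mathbb R^k$, which we call *OrbitPrint*, with
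$$d(x,y)\le|f(x)-f(y)|\le(1+\varepsilon)\,c_2(X)\,d(x,y),\qquad k=O\big(\varepsilon^{-4}m\log(n/\varepsilon)\big).$$
The constant is absolute. Both parameters are nearly optimal for each individual group, including groups for which $c_2(X)$ is unknown.

The construction has three main ideas. First, the scales are divided into windows, and within a window we use optimal embeddings of finite databases. Directions that still look Euclidean far above the window are frozen, so that well separated windows respond to almost orthogonal directions. Second, any one point needs only $O(n/\varepsilon)$ windows, even near a singularity of $X$. Finally, well separated windows can share coordinates, because each can be placed perpendicular to the image of the coarser ones.

## 2. Related Work

The distortion of invariant descriptors is studied by Cahill, Iverson and Mixon [7] and by Blum-Smith *et al.* [5]. Optimal or nearly optimal embeddings of finite length are known for special families of groups [5, 7, 8]. Flat tori have optimal embeddings of finite length, with a bound exponential in the dimension [14]. For point sets up to permutation, Dym *et al.* [9] compress one particular descriptor, based on sorting, to nearly linear length. Eriksson-Bique [10] and Zolotov [21] embed general quotients with distortion and length depending only on the dimension, but do not compare the distortion with $c_2(X)$.

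The Johnson–Lindenstrauss lemma [15] compresses finite sets, with a length that grows with their size. Its version for smooth manifolds [3] depends on volume and reach. Orbit spaces are singular and can be arbitrarily thin, so neither result applies. Bounded doubling dimension suffices at a single scale, or after snowflaking the metric [4, 11]. It does not suffice at all scales: a recent preprint gives a doubling subset of Hilbert space with no bi-Lipschitz embedding of finite length [18].

Several of our tools are borrowed. Gaussian features on a quotient were used for flat tori in [1, 13]. Our count of scales adapts Gromov's lemma on critical points [12]. Filling a deficit in the induced metric, and adding fine detail in normal directions, go back to Nash [17]. The wrapping operation below is Schoenberg's Gaussian embedding, as used in [4, 11]. The use of the Lovász local lemma scale by scale follows Naor and Neiman [16] and Tao [19].

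## 3. Orbit Space Model for Pose Invariant Shape

Throughout, $C,c>0$ are absolute constants, and $\nabla^l h$ is the $l$-th derivative of $h$, measured in operator norm. A pair $x,y\in\mathbb R^n$ is *aligned* if $|x-y|=d(x,y)$. Every pair of orbits has aligned representatives.

The distortion of a map is the product of its Lipschitz constant and that of its inverse. For $A\ge2$, let $c_2(X;A)$ be the supremum of $c_2(S)$ over finite $S\subset X$ whose largest distance is at most $A$ times the smallest. Clearly $c_2(X;A)\le c_2(X)$.

The space $X$ is an Alexandrov space of nonnegative curvature with integer Hausdorff dimension $m\le n$. We assume $m\ge1$. By the Bishop–Gromov inequality [6], a ball of radius $r$ in $X$ contains at most $(Cr/a)^m$ points that are $a$-separated, for $a\le r$. The derivative of an invariant $C^1$ map has rank at most $m$, since the image has Hausdorff dimension at most $m$.

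We use four operations on Hilbert-valued maps.

**Extension.** A $D$-Lipschitz map on a finite subset of $X$ extends to an invariant $D$-Lipschitz map on $\mathbb R^n$. Indeed, Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces to one more point without increasing its constant. Assign the new value to the whole orbit of that point, and repeat along a dense sequence.

**Smoothing at radius $s$.** Average three times over balls of radius $s/3$. This preserves invariance. A $\lambda$-Lipschitz map changes by at most $\lambda s$ and becomes $C^3$, with $l$-th derivative at most $\lambda(Cn/s)^{l-1}$ for $1\le l\le3$.

**Wrapping at level $r$.** For $a$ in a Euclidean space and a standard Gaussian vector $\omega$, let $E_r(a)=re^{i\langle\omega,a\rangle/r}\in L^2$. Then $|E_r|=r$, the derivative $\nabla E_r(a)$ is a linear isometry, $\|\nabla^lE_r\|\le Cr^{1-l}$ for $l\le3$, and
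$$|E_r(a)-E_r(b)|^2=2r^2\big(1-e^{-|a-b|^2/2r^2}\big).$$

**Partition at scale $r$.** There are *anchors* $p$, which are $r/8$-separated in $X$, and invariant functions $\varphi_p$ supported in $\{d(\cdot,p)\le r/2\}$, such that $\varphi=(\varphi_p)_p$ satisfies
$$|\varphi|=1,\qquad\|\nabla^l\varphi\|\le(Cn^2/r)^l\quad(l\le3).$$
To construct them, take the invariant Voronoi cells of a maximal $r/8$-separated set. Let $\psi$ be $(r/8-|\cdot|)_+$ normalized in $L^2$. The vector of $L^2$ norms of $\psi(\cdot-x)$ on the cells has length one, and its Lipschitz constant is at most $\|\nabla\psi\|_2\le8(n+2)/r$. Smooth it at radius $r/(16(n+2))$ and normalize.

We also need to know which directions look Euclidean at scale $\sigma$. Restrict the Gaussian law $N(x,\sigma^2I)$ to the invariant Borel sets, and let $\pi_x$ be its density with respect to the restriction of $N(0,\sigma^2I)$. Define
$$\Phi_\sigma(x)=2\sigma\sqrt{\pi_x}\in L^2,\qquad T_\sigma=\nabla\Phi_\sigma,\qquad J_\sigma=T_\sigma^*T_\sigma .$$
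The $n\times n$ matrix $J_\sigma(x)$ is $\sigma^2$ times the Fisher information of a noisy observation of the shape. Let $\lambda_1(\sigma)\ge\dots\ge\lambda_n(\sigma)$ be its eigenvalues.

**Lemma 1.** *The map $\Phi_\sigma$ is smooth and invariant, and the following hold at every $x$.*

*(a) $\|T_\sigma\|\le1$ and $\|\nabla^l\Phi_\sigma\|\le C\sigma^{1-l}$ for $l\le3$. If $d(x,y)\ge4\sqrt n\,\sigma$, then $|\Phi_\sigma(x)-\Phi_\sigma(y)|\ge\sigma$.*

*(b) If $\sigma\le\sigma'$, then $J_\sigma\succeq J_{\sigma'}$ and $\|(I-J_\sigma)^{1/2}J_{\sigma'}\|\le\sigma/\sigma'$.*

*(c) Let $r_i(x)=\sup\{\sigma:\lambda_i(\sigma)\ge1/2\}$, with $\sup\emptyset=0$. Then $1-\lambda_i(\sigma)\le2\sigma^2/r_i^2$ for $\sigma<r_i$, and $\lambda_i(\sigma)\le2r_i^2/\sigma^2$ for $\sigma>r_i$.*

*(d) If $h$ is invariant and $\|\nabla^2h\|\le\beta$ everywhere, then $\|\nabla h(x)(I-J_\sigma(x))\|\le n\sigma\beta$.*

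All proofs are collected in the supplemental material that follows the references.

By (a), the direct sum of the maps $8\sqrt n\,\Phi_\sigma$ over $O(\log A)$ dyadic scales gives
$$c_2(X;A)\le C\sqrt{n\log A}.\tag{1}$$

## 4. Building a Compact Descriptor

Fix $0<\varepsilon\le1/2$ and a large absolute constant $C_0$. Set
$$M=\lceil100/\varepsilon\rceil,\quad K=(n/\varepsilon)^{C_0},\quad L=K^M,\quad\ell=K^2L,\quad D=c_2(X;L^2).$$
The letter $\eta$ denotes any quantity of size at most $C(n/\varepsilon)^CK^{-c}$, where $C,c$ do not depend on $C_0$. We write $A\approx B$ if $\|A-B\|\le\eta$. By (1), $D\le C\sqrt{nM\log K}$. Hence multiplying $\eta$ by a fixed power of $D$, $n$ or $M$ gives another such quantity. We choose $C_0$ last, so that the finitely many errors below are as small as required.

### 4.1. Freezing Euclidean Directions

For a point $p$ and a scale $R$, define
$$\rho_{p,R}(x)=x-T_R(x)^*\big(\Phi_R(x)-\Phi_R(p)\big).$$
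This is a gradient step for an invariant function, so it commutes with $G$. It moves $x$ by at most $d(x,p)$. It removes the part of a displacement that is Euclidean at scale $R$, and it retains the rest even after realignment.

**Lemma 2.** *Let $R\ge K\ell$, $\rho=\rho_{p,R}$ and $d(x,p)\le\ell$. Then $\|\nabla\rho(x)-(I-J_R(x))\|\le C\ell/R$. If $x$ and $y=x+v$ are aligned and $|v|\le2\ell$, then*
$$d(\rho(x),\rho(y))^2=|(I-J_R(x))v|^2+O(\ell/R)\,|v|^2 .$$

### 4.2. Descriptor for One Window

Window $j\in\mathbb Z$ is responsible for distances between $K^j$ and $K^jL$. Whenever we discuss one window, all lengths, including descriptor values, are measured in units of $K^j$.

#### 4.2.1 Good Points

Call $z$ *quiet* if no $r_i(z)$ lies in $[L^{-20},L^{20}]$. At a quiet point, Lemma 1(b,c) gives, for $L^{-10}\le\sigma\le\sigma'\le L^{10}$,
$$\|J_\sigma-J_{\sigma'}\|\le\operatorname{tr}(J_\sigma-J_{\sigma'})\le2nL^{-20},\qquad\|J_\sigma-J_\sigma^2\|\le2L^{-20}.\tag{2}$$
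Call $z$ *good* if it is quiet and every quiet $z'$ aligned with $z$ and within $2\ell$ of it satisfies
$$|(I-J_{L^4}(z))(z'-z)|\le K^{-2}.$$
Both properties are invariant under $G$.

**Lemma 3.** *Every point is good in all but at most $81nM$ windows.*

#### 4.2.2 Remaining Points

We now build a map that vanishes near good points. Take a partition $(\varphi_p)$ at scale $\ell$. For each anchor $p$, choose a maximal $K^{-3}$-separated subset of the ball of radius $2\ell$ about $p$ in $X$. By the definition of $D$, this set has a noncontracting $D$-Lipschitz Euclidean embedding. Let $F_p$ be its extension.

If no good point lies within $\ell$ of $p$, set $R_p=K^3L$. Otherwise choose such a point $z_p$ and set $R_p=L^4$. Let
$$e_p=E_{KL}\circ F_p\circ\rho_{p,R_p}.$$
In the first case put $u_p=e_p$. In the second put $u_p=Z(e_p-e_p(z_p))$, where
$$Z(a)=\Big(1-\frac1{K|a|}\Big)_+a .$$
This soft threshold is 1-Lipschitz and moves each vector by at most $1/K$. Let $U$ be the smoothing of $U_0=(\varphi_pu_p)_p$ at radius $K^{-2}$.

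The map $U$ need not separate pairs far below the window. We repair this by filling its induced metric up to $D^2N$, where
$$N=J_{K^{-3}}-J_{K^4L}.$$
Take a second partition $(\varphi'_q)$ at scale $K^{-5}$. If $q$ is within $K^{-5}$ of a good point, put $S_q=0$. Otherwise let $S_q$ be the positive part of the symmetric matrix $D^2N(q)-\nabla U(q)^*\nabla U(q)$. With $\sigma=K^{-4}$, define
$$\theta_q=S_q^{1/2}\,T_\sigma(q)^*\Phi_\sigma,\qquad\Theta=\Big(\varphi'_q\big(E_{K^{-6}}\circ\theta_q-E_{K^{-6}}(0)\big)\Big)_q,\qquad W=U\oplus\Theta .$$

**Lemma 4.** *The map $W$ is invariant and $C^3$, and has the following properties.*

*(a) It vanishes in a neighborhood of every good point.*

*(b) $\|\nabla^lW\|\le L^2$ for $0\le l\le3$, and $\|\nabla^2W\|\le K^7$.*

*(c) $\nabla W^*\nabla W\approx D^2N$ everywhere.*

*(d) If $x$ and $y=x+v$ are aligned and $1\le|v|\le L$, then*
$$|W(x)-W(y)|^2\ge\langle v,(I-J_L(x))v\rangle-\eta|v|^2 .$$

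### 4.3. Sharing Coordinates Between Windows

The next lemma compresses any number of well separated windows into one short vector. For a fixed pair $x,y$, write $\Delta h=h(y)-h(x)$.

**Lemma 5.** *Let $Q\ge Cn^2$. Consider finitely many invariant $C^3$ maps $W_1,W_2,\dots$ and scales with $\tau_{j+1}\le Q^{-100}\tau_j$. Suppose that $\|\nabla^lW_j\|\le Q\tau_j^{1-l}$ for $0\le l\le3$, and that each point lies in at most $Q$ of the supports. For each ball $B\subset X$ there is an invariant map $f:\mathbb R^n\to\mathbb R^k$, with $k=\lceil C\varepsilon^{-2}m\log Q\rceil$, such that for $x,y\in B$,*
$$\Big||\Delta f|^2-\sum_j|\Delta W_j|^2\Big|\le\varepsilon\sum_j|\Delta W_j|^2+\frac CQ\,d(x,y)^2 .$$

We apply this to each residue class of windows modulo $200M$. Appending the directions that are Euclidean at all scales, and passing to a limit, gives the descriptor.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a closed group of isometries of $\mathbb R^n$, let $X=\mathbb R^n/G$ have dimension $m\ge1$, and let $0<\varepsilon\le1/2$. Then there is an invariant map $f:\mathbb R^n\to\mathbb R^k$ with $k\le C\varepsilon^{-4}m\log(n/\varepsilon)$ such that, for all $x,y$,*
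$$d(x,y)\le|f(x)-f(y)|\le(1+\varepsilon)\,c_2\big(X;(n/\varepsilon)^{C/\varepsilon}\big)\,d(x,y).$$
*In particular, $f$ has distortion at most $(1+\varepsilon)c_2(X)$.*

### 4.4. Remark on Optimality and Metric Learning

No descriptor has distortion below $c_2(X)$. No descriptor of finite distortion has fewer than $m$ coordinates, because bi-Lipschitz maps preserve Hausdorff dimension. Theorem 1 also gives
$$c_2(X)\le(1+\varepsilon)\,c_2\big(X;(n/\varepsilon)^{C/\varepsilon}\big).$$
Suppose a learner may compute a new embedding, of unlimited length, for each finite database. Its worst-case distortion improves on that of one fixed OrbitPrint by a factor of at most $1+\varepsilon$. The fixed descriptor also orders correctly every triplet with $d(x,x^-)>(1+\varepsilon)c_2(X)\,d(x,x^+)$.

## 5. Results on Specific Pose Groups

In this section $\varepsilon$ is fixed.

**Articulated bodies.** Represent a mesh by its edge vectors, and let each body part rotate its own edges. This is the rigid part of the SCAPE model [2] underlying BodyPrint. If each part has at least three edges, then $c_2(X)\le2\sqrt2$ by [5, Theorem 20] and the product rule [7, Lemma 39]. Theorem 1 comes within $1+\varepsilon$ of the true optimum with $O(n\log n)$ coordinates. It applies equally when parts are coupled through a closed subgroup or may be interchanged.

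**Scans without correspondences.** For $s\ge2$ points in $\mathbb R^3$ up to relabeling, with or without rigid motions, $O(s\log s)$ coordinates give nearly optimal distortion. By (1), this distortion is $O(\sqrt{s\log s})$. For relabeling alone, the short descriptors of [9] have a distortion bound of order $s^2$, up to logarithms.

**Flat tori.** For any lattice of translations in $\mathbb R^n$ with $n\ge2$, a loss of $1+\varepsilon$ replaces the exponential length bound of [14] by $O(n\log n)$.

## 6. Conclusion

For every closed group of Euclidean isometries, one invariant descriptor has nearly the best distortion and, for fixed accuracy, the best length up to a factor $O(\log n)$. The result concerns complete scans and isometric pose models. It does not treat missing data, pose-dependent skin deformation or the cost of evaluating the descriptor. We do not know whether the logarithmic factor is necessary.

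## References

[1] I. Agarwal, O. Regev, and Y. Tang. Nearly optimal embeddings of flat tori. In *APPROX*, 2020.

[2] D. Anguelov, P. Srinivasan, D. Koller, S. Thrun, J. Rodgers, and J. Davis. SCAPE: shape completion and animation of people. *ACM Trans. Graph.*, 2005.

[3] R. Baraniuk and M. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 2009.

[4] Y. Bartal, B. Recht, and L. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. In *SODA*, 2011.

[5] B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

[6] Yu. Burago, M. Gromov, and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys*, 1992.

[7] J. Cahill, J. Iverson, and D. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.

[8] J. Cahill, J. Iverson, D. Mixon, and N. Willey. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643, 2026.

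[9] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[10] S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded curvature manifolds and orbifolds. *Geom. Topol.*, 2018.

[11] L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. In *SODA*, 2011.

[12] M. Gromov. Curvature, diameter and Betti numbers. *Comment. Math. Helv.*, 1981.

[13] I. Haviv and O. Regev. The Euclidean distortion of flat tori. *J. Topol. Anal.*, 2013.

[14] A. Heimendahl, M. Lücke, F. Vallentin, and M. Zimmermann. A semidefinite program for least distortion embeddings of flat tori into Hilbert spaces. Preprint, 2022.

[15] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[16] A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.*, 2012.

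[17] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

[18] OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.

[19] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.*, 2021.

[20] J. Wang, K. Ma, V. K. Singh, T. Huang, and T. Chen. BodyPrint: pose invariant 3D shape matching of human bodies. In *ICCV*, 2015.

[21] V. Zolotov. Bi-Lipschitz embeddings of SRA-free spaces into Euclidean spaces. Preprint, 2019.

## Supplemental Material

### A. Proof of Lemma 1

(a) Invariance holds because $N(x,\sigma^2I)$ and $N(gx,\sigma^2I)$ agree on invariant sets. Write a sample as $Y=x+\sigma\zeta$ with $\zeta$ standard Gaussian. Disintegrate over orbits and differentiate the Gaussian density. This gives
$$T_\sigma(x)u=\sqrt{\pi_x}\;\mathbb E[\langle u,\zeta\rangle\mid GY].$$
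In unit directions $u_1,\dots,u_l$, the $l$-th derivative is $\sigma^{1-l}\sqrt{\pi_x}$ times a fixed polynomial in conditional expectations of polynomials in the $\langle u_i,\zeta\rangle$, all with bounded coefficients. The inequalities of Jensen and Hölder bound its $L^2$ norm by $C_l\sigma^{1-l}$, with $C_1=1$. These bounds also give smoothness into $L^2$.

If $d(x,y)\ge4\sqrt n\,\sigma$, the invariant set $\{d(\cdot,x)<2\sqrt n\,\sigma\}$ has probability at least $3/4$ under the first law and at most $1/4$ under the second. Total variation is at most $\|\sqrt{\pi_x}-\sqrt{\pi_y}\|_2$, which proves the last claim.

(b) Let $H_\sigma\subset L^2(N(0,I))$ consist of the functions $h(x+\sigma\,\cdot)$ with $h$ invariant. Write $l_u=\langle u,\cdot\rangle$. The formula for $T_\sigma$ says that
$$\langle u,(I-J_\sigma)u\rangle=\operatorname{dist}(l_u,H_\sigma)^2.\tag{3}$$
Put $t=\sigma/\sigma'$ and consider the Ornstein–Uhlenbeck operator $O_th(z)=\mathbb E\,h(tz+\sqrt{1-t^2}\,\zeta)$. It maps $H_{\sigma'}$ into $H_\sigma$, because Gaussian convolution preserves invariance. By the Hermite expansion, $O_t/t$ fixes linear functions and has norm at most $t$ on the orthogonal complement of the affine functions.

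Let $h$ be the projection of $l_u$ on $H_{\sigma'}$, and put $J'=J_{\sigma'}$. Since $h$ has mean zero, $\|l_u-O_th/t\|\le\|l_u-h\|$. Thus $J_\sigma\succeq J'$. The linear part of $h$ is $l_{J'u}$, and the rest has squared norm $\langle u,(J'-J'^2)u\rangle$. Comparing $l_{J'u}$ with $O_th/t$ in (3) gives
$$J'(I-J_\sigma)J'\preceq t^2(J'-J'^2).\tag{4}$$
This proves (b).

(c) Restrict (4) to the span of the top $i$ eigenvectors of $J'$. The min-max principle gives $(1-\lambda_i(\sigma))\lambda_i(\sigma')\le(\sigma/\sigma')^2$. Let $\sigma'\uparrow r_i$ for the first claim and $\sigma\downarrow r_i$ for the second.

(d) It suffices to treat scalar $h$. The function $(h(x+\sigma\zeta)-h(x))/\sigma$ lies in $H_\sigma$ and differs from $l_{\nabla h(x)}$ by at most $\sigma\beta|\zeta|^2/2$. Use (3) and $\||\zeta|^2\|_2\le2n$. ∎

### B. Proof of Lemma 2

Drop the subscript $R$ and put $J=J(x)$. For any $y'=x+v'$,
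$$\rho(y')-\rho(x)=v'-T(y')^*\big(\Phi(y')-\Phi(x)\big)-\big(T(y')-T(x)\big)^*\big(\Phi(x)-\Phi(p)\big).\tag{5}$$
The last term has norm at most $C\ell|v'|/R$. For $|v'|\le8\ell$, Taylor's formula turns (5) into
$$\rho(y')-\rho(x)=(I-J)v'+O(\ell/R)|v'|.\tag{6}$$
This gives the derivative bound and the upper estimate.

For the lower estimate, use equivariance to choose $y'\in Gy$ with
$$|\rho(y')-\rho(x)|=d(\rho(x),\rho(y))\le2|v|.$$
Since $|\Phi(y')-\Phi(x)|\le|v|$, equation (5) gives $|v'|\le4|v|$. So (6) applies. From $\Phi(y')=\Phi(y)$ we get $|T(x)(v'-v)|\le C|v|^2/R$. Alignment gives $|v'|\ge|v|$. The identity
$$|(I-J)v|^2=|v|^2-2|T(x)v|^2+|T(x)^*T(x)v|^2$$
now yields $|(I-J)v'|^2\ge|(I-J)v|^2-C(\ell/R)|v|^2$. ∎

### C. Proof of Lemma 3

Fix $z$. It fails to be quiet in at most $n(40M+1)$ windows. Consider a window in which it is quiet but not good. We claim that there is a point $\hat z$, at distance $t=d(z,\hat z)\in[K^{-2}/2,3\ell]$, such that
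$$d(z,q)\le d(\hat z,q)+\frac t{8n}\qquad\text{whenever }d(z,q)\ge L^4.\tag{7}$$

Let $z'=z+v$ witness that $z$ is not good. Put $R=L^4$, $J=J_R(z)$ and $w=(I-J)v$, so that $K^{-2}<|w|\le2\ell$. Let $\hat z=\rho_{z,R}(z')$. Lemma 2 gives $t^2=|w|^2+O(K^6/L)$, so $t$ lies in the stated range.

Define the equivariant map
$$\chi(x)=x-T_R(x)^*\big(\Phi_R(z')-\Phi_R(z)\big).$$
It satisfies $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le C\ell/R^2$. Also $\chi(z')=\hat z$ and $\chi(z'-w)=z+O(\ell^2/R)$. Note that $\ell^2/R\le1/L$.

The function $h=d(\chi(\cdot),q)$ is invariant and 2-Lipschitz. On the Euclidean ball of radius $3\ell$ about $z'$, it is the infimum of the functions $|\chi(\cdot)-gq|$, whose Hessians are at most $C/L^4$. Hence $h-C|\cdot|^2/L^4$ is concave there. Let $\bar h$ be the smoothing of $h$ at radius $L^{-2}$, and let $b=\nabla\bar h(z')$. Concavity gives
$$\bar h(z'-w)\le\bar h(z')-\langle b,w\rangle+C/L .$$

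Take $\sigma=L^{-10}$. Lemma 1(d) gives $|(I-J_\sigma(z'))b|\le Cn^2L^{-8}$. By (2) at $z'$ and Lemma 1(a), $\|J_\sigma(z')-J\|\le C\ell/R$. By (2) at $z$, $|Jw|\le4\ell L^{-20}$. Therefore $|\langle b,w\rangle|\le C/L$. It follows that $d(z,q)\le d(\hat z,q)+C/L$, which implies (7).

Now take $s$ such windows in one residue class modulo $10M$, and return to common units. Choose aligned representatives $\hat z_i=z+t_iu_i$ with $|u_i|=1$. If window $i$ is coarser than window $j$, then $t_j/t_i\le1/L$, and (7) for window $j$ applies to $q=\hat z_i$. Thus
$$t_i\le|t_iu_i-t_ju_j|+\frac{t_j}{8n}\le t_i-t_j\langle u_i,u_j\rangle+\frac{t_j^2}{2t_i}+\frac{t_j}{8n}.$$
So $a_{ij}=\langle u_i,u_j\rangle\le1/(4n)$ for $i\ne j$. This Gram matrix has trace $s$, rank at most $n$, and a nonnegative sum of entries. Hence
$$\frac{s^2}n\le\sum a_{ij}^2\le\sum|a_{ij}|\le2\sum(a_{ij})_+\le2s+\frac{s^2}{2n},$$
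and $s\le4n$. The total number of exceptional windows is at most $n(40M+1)+40nM\le81nM$. ∎

### D. Proof of Lemma 4

Write $\rho_p=\rho_{p,R_p}$. Since $|u_p|\le2KL$ and $\|\nabla\varphi\|\le Cn^2/\ell$,
$$\Big|U_0(y)-U_0(x)-\big(\varphi_p(x)(u_p(y)-u_p(x))\big)_p\Big|\le\eta|x-y|.\tag{8}$$

(a) Let $x$ be good, let $|x'-x|\le2K^{-2}$, and suppose $\varphi_p(x')\ne0$. Then $d(x,p)\le\ell$, so $z_p$ exists and $d(x,z_p)\le2\ell$. The goodness of $z_p$ and Lemma 2 give $d(\rho_p(x),\rho_p(z_p))\le2K^{-2}$. Hence
$$|e_p(x')-e_p(z_p)|\le6DK^{-2}\le1/K,$$
and $u_p(x')=0$. So $U$ vanishes within $K^{-2}$ of $x$. The map $\Theta$ vanishes within $K^{-5}/2$ of $x$, because all contributing anchors have $S_q=0$.

(b) We have $|W|\le2KL+2$. By (8) and Lemma 2, $U_0$ is $(D+\eta)$-Lipschitz. Therefore $\|\nabla^lU\|\le2D(CnK^2)^{l-1}$ for $1\le l\le3$. Since $\|S_q\|\le D^2$, the chain and product rules give $\|\nabla^l\Theta\|\le C(nD)^CK^{6(l-1)}$ in the same range. These bounds imply (b).

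(c) Put $A=\nabla U(x)$, so $\|A\|\le D+\eta$. We first show that
$$(I-J_{R_p}(x'))\,J_{K^4L}(x')\approx0\qquad\text{whenever }\varphi_p(x')\ne0.$$
For $R_p=K^3L$, this is Lemma 1(b). Otherwise $x'$ is within $2\ell$ of a representative of $z_p$. Moving to that point changes both matrices by $\eta$, and (2) applies there.

Moving $x'$ by $K^{-2}$ changes $J_{K^4L}(x')$ by $\eta$. So (8), Lemma 2 and averaging give $AJ_{K^4L}(x)\approx0$. Lemma 1(d) and the bound on $\nabla^2U$ give $A(I-J_{K^{-3}}(x))\approx0$. Hence $A\approx AN(x)$. Since $0\preceq N\preceq I$,
$$A^*A\preceq D^2N(x)+\eta I .$$

It follows that every anchor $q$ satisfies
$$S_q\approx D^2N(q)-\nabla U(q)^*\nabla U(q).\tag{9}$$
This includes anchors near good points, where $\nabla U(q)=0$, and $N(q)\approx0$ by (2) and Lemma 1(a).

In particular $S_q\preceq D^2J_{K^{-3}}(q)+\eta I$. Lemma 1(b) then gives $S_q^{1/2}J_{K^{-4}}(q)\approx S_q^{1/2}$. Consequently $\nabla\theta_q(x)\approx S_q^{1/2}$ for $|x-q|\le K^{-5}$. Over this distance, $N$ and $\nabla U$ change by $\eta$. By (9),
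$$\nabla\theta_q(x)^*\nabla\theta_q(x)\approx D^2N(x)-A^*A .$$
Under $G$, both sides transform by the same orthogonal conjugation. The estimate therefore holds on the whole support of $\varphi'_q$.

The terms of $\nabla\Theta$ that differentiate $\varphi'$ have total norm at most $Cn^2/K$. Wrapping has an isometric derivative, and $\sum_q(\varphi'_q)^2=1$. Thus $\nabla\Theta^*\nabla\Theta\approx D^2N-A^*A$, which proves (c).

(d) Suppose $\varphi_p(x)\ne0$. Both $\rho_p(x)$ and $\rho_p(y)$ lie within $2\ell$ of $p$. Approximating them by net points gives
$$d(\rho_p(x),\rho_p(y))-4DK^{-3}\le|F_p(\rho_p(x))-F_p(\rho_p(y))|\le2DL .$$
Wrapping at level $KL$ loses a factor of at most $1-\eta$. Thresholding loses at most $2/K$. As $|v|\ge1$, Lemma 2 yields
$$|u_p(x)-u_p(y)|\ge|(I-J_{R_p}(x))v|-\eta|v|.$$
By Lemma 1(b),
$$|(I-J_{R_p})v|\ge|(I-J_L)^{1/2}(I-J_{R_p})v|\ge|(I-J_L)^{1/2}v|-\eta|v|.$$
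Now apply (8), and note that smoothing changes each value by at most $2DK^{-2}$. ∎

### E. Proof of Lemma 5

Let $B_j$ be the $Q^7\tau_j$-neighborhood of $B$. We construct invariant maps $f_j:\mathbb R^n\to\mathbb R^k$ in order. Writing $s=\sum_{i<j}f_i$, we require:

1. $f_j$ vanishes wherever $W_j$ does, and $\|\nabla^lf_j\|\le Q^2\tau_j^{1-l}$ on $B_j$ for $l\le2$.
2. For $x,y\in B$ with $d=d(x,y)\le Q^5\tau_j$,
$$\Big||\Delta(s+f_j)|^2-|\Delta s|^2-|\Delta W_j|^2\Big|\le\varepsilon|\Delta W_j|^2+CQ^{-2}d^2 .$$

**These properties suffice.** Put $f=\sum_jf_j$. Sum property 2 over the indices with $Q^5\tau_j\ge d$. At most $2Q$ indices contribute, so the additive error is $O(d^2/Q)$. The corresponding partial sum of the $\Delta f_j$ has norm $O(Q^{3/2}d)$. The remaining increments of $f_j$ and $W_j$ have total norm $O(Q^{-3}d)$, by their amplitude bounds. This proves the lemma.

**The inductive step.** Rescale so that $\tau_j=1$, and put $r=Q^5$. Within distance $Q^7$ of $B_j$, the earlier steps give
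$$\|\nabla s\|\le Q^3,\qquad\|\nabla^2s\|\le2Q^{-98}.\tag{10}$$
We may assume that $W_j$ has finite-dimensional range. Indeed, a suitable orthogonal projection of finite rank changes $W_j$ and $\nabla W_j$ arbitrarily little on a compact set, and preserves all the upper bounds.

Take a partition $(\varphi_p)$ at scale $r$, and let $V=(\varphi_pW_j)_p$. Its derivatives of orders zero to three are at most $8Q$, and
$$\big||\Delta V|-|\Delta W_j|\big|\le Q^{-3}d(x,y).\tag{11}$$
Let $P_p$ be the projection of $\mathbb R^k$ onto the orthogonal complement of the range of $\nabla s(p)$. That range has dimension at most $m$ and depends only on the orbit of $p$. With independent standard Gaussian matrices $\Gamma_p$, define
$$\Gamma w=k^{-1/2}\sum_pP_p\Gamma_pw_p,\qquad f_j=\Gamma V .$$
Only finitely many $w_p$ are nonzero in the vectors we use.

For fixed $w$, the Gaussian vector $\Gamma w$ has covariance $k^{-1}\sum_p|w_p|^2P_p$. This matrix has norm at most $|w|^2/k$ and trace between $(1-m/k)|w|^2$ and $|w|^2$. Bernstein's inequality gives
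$$\Pr\big(\big||\Gamma w|^2-|w|^2\big|>\varepsilon|w|^2\big)\le2e^{-c\varepsilon^2k},\qquad\Pr(|\Gamma w|>a|w|)\le e^{-ca^2k}\quad(a\ge2).\tag{12}$$

Fix one of the finitely many anchors $p$ within $r$ of $B_j$. We verify both properties near $p$ with high probability.

**Derivative bounds.** Take $2^{-i}$-nets, for $i\ge0$, of the ball of radius $3r$ about $p$ in $X$. They have at most $(C2^ir)^m$ points. Link each point of net $i\ge1$ to an aligned representative of a nearest point of net $i-1$.

Each of the at most $3n^2$ partial derivatives of $V$ of order at most two is bounded by $8Q$ and is $8Q$-Lipschitz. Apply (12) with $a=2$ to their values on the first net. Apply it with $a=i+2$ to their increments along the links at level $i$. The Hilbert–Schmidt norms of the $\nabla^lf_j$ are invariant under $G$, so these estimates can be summed along a chain. By continuity,
$$\|\nabla^lf_j\|\le CnQ\le Q^2\qquad(l\le2)\tag{13}$$
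on the whole ball, except with probability $Q^{Cm}e^{-ck}$.

**Increments.** Take a $Q^{-30}$-net of the ball of radius $2r$ about $p$ in $X$. Form test vectors $(b,w)$ of two kinds:

- the vectors $(\Delta s,\Delta V)/d(x,y)$ for distinct net points $x,y$;
- the vectors $\nabla(s,V)(x)u$, where $x$ is a net point and $u$ runs over a $Q^{-30}$-net of the unit ball of $(\ker\nabla(s,V)(x))^\perp$.

The last space has dimension at most $m$. So there are at most $Q^{Cm}$ test vectors.

Suppose a test vector has $w_{p'}\ne0$. Then $b$ is an average of directional derivatives of $s$, taken within $Cr$ of a representative of $p'$. By (10), $|P_{p'}b|\le Q^{-90}$. Hence $\langle b,\Gamma w\rangle$ has variance at most $Q^{-180}|w|^2/k$. Together with (12), this shows that all test vectors satisfy
$$\big||b+\Gamma w|^2-|b|^2-|w|^2\big|\le\varepsilon|w|^2+Q^{-10},\tag{14}$$
except with probability $Q^{Cm}e^{-c\varepsilon^2k}$.

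Assume (13) and (14). Take an aligned pair with $d(x,p)\le r/2$ and $0<d=d(x,y)\le r$. Then $(\Delta s,\Delta V,\Delta f_j)/d$ is within $CQ^{-12}$ of $(b,w,\Gamma w)$ for some test vector. For $d\ge Q^{-15}$, move both endpoints to net points and use the first derivative bounds. For $d<Q^{-15}$, use the second derivative bounds to replace the increment by a derivative at a nearby net point. In that case a component of the direction in $\ker\nabla(s,V)$ can be dropped, since $\nabla f_j=\Gamma\nabla V$ also annihilates it. Now (11) and (14) give property 2 for this pair.

**All anchors at once.** The event just considered fails with probability at most $Q^{Cm}e^{-c\varepsilon^2k}$. It depends only on the $\Gamma_{p'}$ with $d(p,p')\le4r$. So it shares variables with at most $C^m$ other such events. The Lovász local lemma says that finitely many bad events can all be avoided if each has probability at most $\alpha$, each is independent of all but $\nu$ others, and $e\alpha(\nu+1)\le1$. Our choice of $k$ ensures this condition. Every point is within $r/2$ of an anchor, so the step is complete. ∎

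### F. Proof of Theorem 1

By Lemma 1(a,b), the limit $J_\infty=\lim_{\sigma\to\infty}J_\sigma(x)$ exists and does not depend on $x$. The invariant maps $T_\sigma(0)^*(\Phi_\sigma(x)-\Phi_\sigma(0))$ converge to $J_\infty x$. Hence $x\mapsto J_\infty^{1/2}x$ is invariant, and it has rank at most $m$.

Let $W_j$ be the map of window $j$ in the original units. Put $N_j=J_{K^{j-3}}-J_{K^{j+M+4}}$. For an aligned pair $x$ and $y=x+\delta u$, with $|u|=1$ and $\delta>0$, define
$$\Sigma=\frac1{M\delta^2}\sum_j|\Delta W_j|^2+D^2\langle u,J_\infty u\rangle .$$

**Upper bound.** At each point, at most $81nM$ of the derivatives $\nabla W_j$ are nonzero, by Lemmas 3 and 4(a). Telescoping gives $\sum_jN_j\preceq(M+7)(I-J_\infty)$. Apply Lemma 4(c) and integrate along the segment from $x$ to $y$. This gives
$$\Sigma\le(1+7/M)D^2+\eta .$$

**Lower bound.** Put $a_l=\langle u,J_{K^l}(x)u\rangle$, a nonincreasing sequence with limit $a_\infty=\langle u,J_\infty u\rangle$. Choose $i$ with $K^i\le\delta<K^{i+1}$. Lemma 4(d) gives
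$$\delta^{-2}\sum_{j=i-M+1}^{i}|\Delta W_j|^2\ge\sum_{l=i+1}^{i+M}(1-a_l)-\eta .$$

For $j\ge i+9$, Taylor's formula and Lemma 4(b,c) give
$$\delta^{-2}|\Delta W_j|^2\ge D^2\langle u,N_j(x)u\rangle-\eta .$$
We use this only in the at most $81nM$ windows where $x$ is not good.

In every other window, $x$ is quiet. By Lemma 1(c), a radius $r=r_t(x)$ then contributes at most $2(K^{j+4}L/r)^2$ to $\operatorname{tr}N_j(x)$ if $r>K^jL^{20}$. It contributes at most $2(r/K^{j-3})^2$ if $r<K^jL^{-20}$. Summing these geometric series shows that the traces over all quiet windows total at most $\eta$. Since $D\ge1$,
$$\delta^{-2}\sum_{j\ge i+9}|\Delta W_j|^2\ge\sum_{j\ge i+9}(a_{j-3}-a_{j+M+4})-\eta=\sum_{l=i+6}^{i+M+12}(a_l-a_\infty)-\eta .$$
Keep the $M-5$ indices $l$ common to the two estimates. We obtain
$$\Sigma\ge(1-5/M)(1-a_\infty)+a_\infty-\eta\ge1-5/M-\eta .$$

**Compression.** For an integer $t$, keep the windows with $|j|\le t$. Apply Lemma 5 to each residue class modulo $200M$, with $Q=L^2$, accuracy $\varepsilon/10$, and the ball of radius $t$ about the orbit of the origin. Its hypotheses follow from Lemmas 3 and 4(a,b).

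Let $f^{(t)}$ be the direct sum of the resulting maps, each multiplied by $M^{-1/2}$, together with $DJ_\infty^{1/2}x$. Its length is independent of $t$ and is at most
$$200M\cdot C\varepsilon^{-2}m\log Q+m\le C\varepsilon^{-4}m\log(n/\varepsilon).$$
Normalize so that $f^{(t)}(0)=0$. These maps are uniformly Lipschitz on balls that exhaust $X$. By the Arzelà–Ascoli theorem, a subsequence converges to an invariant map $f$. For every pair of distinct orbits,
$$\Big(1-\frac\varepsilon{10}\Big)\Big(1-\frac5M\Big)-\eta\le\frac{|f(x)-f(y)|^2}{d(x,y)^2}\le\Big(1+\frac\varepsilon{10}\Big)\Big(1+\frac7M\Big)D^2+\eta .$$
Choose $C_0$ so that $\eta\le\varepsilon/100$. Then $f$ has distortion at most $(1+\varepsilon)D$. Rescaling $f$, and recalling that $D=c_2(X;L^2)$ with $L^2\le(n/\varepsilon)^{C/\varepsilon}$, completes the proof. ∎
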